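\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{^{\mathrm{T}}}

\begin{document}

\title{\LARGE\bf Fully Distributed Continuous-Time Algorithm for Global Nonconvex Optimization over Time-Varying Unbalanced Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the global minimization of a sum of private nonconvex costs over a time-varying unbalanced directed network. A deterministic differential equation is constructed that uses local gradients and contains no Lipschitz constant, connectivity constant or bound on the solution. If the gradients are locally Lipschitz and the sum attains its minimum, then all agents converge to the same global minimizer. The minimizer need not be unique, and no growth condition is imposed. If the selected minimizer is nondegenerate, the convergence is exponential and the adaptive gains are bounded, whatever other stationary points exist. In dimension $n\ge2$, accuracy $\varepsilon$ is reached after the points of evaluation have traveled a distance $\tilde O(\varepsilon^{-(n-1)/2})$, which is optimal up to logarithms. Each agent uses one probing point besides its own state, and such a point is proved to be necessary. An example shows that an earlier adaptive algorithm, for which global convergence was asserted under stronger assumptions, can diverge even when the sum is strongly convex.
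\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} the distributed optimization problem (DOP), networked agents seek a minimizer of the sum of their private costs. The problem arises in estimation, resource allocation and learning. For convex costs, continuous-time algorithms were developed over undirected graphs in \cite{WE} and over balanced digraphs in \cite{GC,KCM}. Unbalanced digraphs were handled in \cite{Zhu} by estimating a left eigenvector of the Laplacian online.

For nonconvex costs, most guarantees concern stationary points. They cover time-varying digraphs \cite{SS,LSY}, step sizes free of problem constants \cite{LCMH}, and several relaxations of global Lipschitz continuity of the gradients \cite{HZZS,BW,MZ}. Exponential convergence to the optimum is known under the restricted secant inequality \cite{Yi} or the Polyak--{\L}ojasiewicz inequality \cite{OL}. Both conditions are imposed on the whole space, and they exclude every nonoptimal stationary point.

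Fewer methods reach a global minimizer in the presence of other local minima. Distributed annealing \cite{SKPM} converges in probability to the set of global minimizers over undirected random graphs. Its analysis needs globally Lipschitz gradients, bounded gradient dissimilarity, growth conditions at infinity, and a noise level above a problem-dependent threshold; see \cite{SSP} for further analysis. Polynomial approximation gives $\varepsilon$-optimal solutions of univariate problems \cite{He}, and populations of neurodynamic models are used for global search in \cite{HLJW}.

The closest work is that of Zhang, Hao, Liu and Ji \cite{ZHLJ}. Their Theorem~1 asserts that an adaptive algorithm converges to the global minimizer over a fixed strongly connected digraph, provided that the gradients are globally Lipschitz and the minimizer is unique. The algorithm is \emph{fully distributed}, meaning that its gains need no constants of the costs or of the network. As shown below, the assertion is false for that algorithm. It also fails for every deterministic algorithm that evaluates the costs only at the agents' own states.

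This paper proves the asserted conclusion for a new algorithm, under weaker assumptions and with convergence rates. The contributions are the following.

1) All agents converge to one global minimizer whenever a minimizer exists and the gradients are locally Lipschitz. The digraph may vary with time and be disconnected at every instant. This removes the uniqueness, the global Lipschitz condition and the fixed topology assumed in \cite{ZHLJ}. In comparison with \cite{SKPM}, every trajectory converges, and no growth condition, dissimilarity bound or tuning is needed.

2) The same algorithm converges exponentially under a condition that involves only a neighborhood of the selected minimizer, in contrast to the global conditions in \cite{Yi,OL}. To our knowledge, no earlier distributed algorithm has properties 1) and 2).

3) The distance traveled to reach a given accuracy is optimal up to logarithms. This measure of effort is unaffected by a rescaling of time.

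Section~\ref{sec:pre} contains preliminaries and states the problem. Section~\ref{sec:main} gives the algorithm, its analysis and the lower bounds. Two examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\textit{Notation}: $\|\cdot\|$ is the Euclidean or induced norm, $\mathbf1$ is the vector of ones, and $[u]_+=\max\{u,0\}$. Dropping the agent index denotes stacking, and Kronecker products with identity matrices are omitted. Differential relations hold almost everywhere. The positive constants $c$ and $C$ may change from line to line. They do not depend on the time $t$ or the stage number $k$, and they occur only in the analysis. The symbol $\tilde O$ hides logarithmic factors.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Graph Theory}

A time-varying digraph on $N\ge2$ nodes is given by a bounded, piecewise continuous matrix $\mathcal A(t)=[a_{ij}(t)]\ge0$ with zero diagonal. Agent $i$ hears agent $j$ when $a_{ij}(t)>0$. The Laplacian is defined by $(\cL z)_i=\sum_ja_{ij}(z_i-z_j)$. The digraph is \emph{uniformly strongly connected} if there are $T,a_0>0$ such that, for every $t$, the edges with $\int_t^{t+T}a_{ij}\ge a_0$ form a strongly connected digraph.

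Agent $i$ may divide its weights by $1+\sum_ja_{ij}(t)$. This local operation preserves uniform strong connectivity, so we assume for our algorithm that $\sum_ja_{ij}(t)\le1$. The next lemma is standard (cf.\ \cite{Mor}).

\begin{lemma}\label{l:graph}
Let the digraph be uniformly strongly connected. Let $\Phi$ be the transition matrix of $\dot z=-\cL z$, and let $\Phi_j$ be the transition matrix obtained after deleting row $j$ and column $j$ of $\cL$. There are $\lambda,\gamma>0$ and a probability vector $\xi(t)$ such that $\xi_i\ge\gamma$, $\dot\xi\T=\xi\T\cL$, and, for $t\ge\tau$,
\[
\|\Phi(t,\tau)-\mathbf1\xi(\tau)\T\|+\|\Phi_j(t,\tau)\|\le Ce^{-\lambda(t-\tau)}.
\]
\end{lemma}

\begin{proof}
Since $I-\cL\ge0$ entrywise, the Peano--Baker series of $e^{t-\tau}\Phi(t,\tau)$ has nonnegative terms. Hence $\Phi$ is row stochastic, $\Phi_j$ lies entrywise between zero and the corresponding submatrix of $\Phi$, and $\Phi(\tau+T,\tau)\ge e^{-T}(I+\int_\tau^{\tau+T}\mathcal A)$. By strong connectivity, all entries of $\Phi(\tau+(N-1)T,\tau)$ are at least $\gamma=(e^{-T}\min\{1,a_0\})^{N-1}$. Over such an interval, $\max_iz_i-\min_iz_i$ contracts by the factor $1-\gamma$, and the row sums of $\Phi_j$ are at most $1-\gamma$. This gives both estimates and $\xi_i\ge\gamma$. Finally, differentiate $\xi(\tau)\T=\xi(t)\T\Phi(t,\tau)$ in $\tau$.
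\end{proof}

\subsection{Nondegeneracy and Space-Filling Curves}

A minimizer $s^\star$ of $f$ is called \emph{nondegenerate} if, for some $\mu>0$ and all $s$ near $s^\star$,
\begin{equation}\label{rsi}
(s-s^\star)\T\nabla f(s)\ge\mu\|s-s^\star\|^2 .
\end{equation}
A positive definite Hessian at $s^\star$ is sufficient. Integration along segments gives $f(s)-f(s^\star)\ge\frac\mu2\|s-s^\star\|^2$ near $s^\star$.

There is a surjection $[0,1]\to[0,1]^n$ that is H\"older continuous with exponent $1/n$ \cite{Mil}. Close it into a loop at the origin by adding two segments. Then concatenate translates of this loop with the steps of a lattice walk that starts at $0$ and visits all of $\mathbb Z^n$. The result is a surjection $\Gamma:[0,\infty)\to\R^n$ with $\Gamma(0)=0$ and
\begin{equation}\label{holder}
\|\Gamma(\theta)-\Gamma(\theta')\|\le c_n|\theta-\theta'|^{1/n}\quad\text{if }|\theta-\theta'|\le1 .
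\end{equation}
We fix one such curve. It depends only on $n$.

\subsection{Problem Formulation}

Agent $i$ can evaluate the gradient of its cost $f_i:\R^n\to\R$. The goal is to steer all agent states $x_i(t)$ to a common solution of
\begin{equation}\label{dop}
f^\star=\min_{s\in\R^n}f(s),\qquad f=\sum_{i=1}^Nf_i .
\end{equation}

\begin{assumption}\label{a:graph}
The digraph is uniformly strongly connected.
\end{assumption}

\begin{assumption}\label{a:cost}
Each $\nabla f_i$ is locally Lipschitz, and the minimum in (\ref{dop}) is attained.
\end{assumption}

\begin{remark}
The local costs may be unbounded below and may grow arbitrarily fast. The sum may have a continuum of minimizers, as well as minimizing sequences that escape to infinity.
\end{remark}

\begin{remark}
As in \cite{ZHLJ}, where agent $i$ starts an estimator at the $i$th unit vector of $\R^N$ at time zero, the agents know $N$ and their own labels. We also use the common elapsed time $t$.
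\end{remark}

\section{Main Result}\label{sec:main}

\subsection{Fully Distributed Algorithm}

The algorithm consists of a sum estimator, a search layer and a descent layer. The search layer locates a global minimizer slowly. The descent layer runs inside a shrinking ball around the resulting estimate.

\textit{Sum estimator.} Given local signals $g_i(t)$, agent $i$ estimates $\sum_jg_j$ by
\begin{equation}\label{est1}
\begin{gathered}
\cS_i[g]=\sum_jv_{ij},\qquad v_{ii}=g_i,\\
\dot v_{ij}=-\sum_la_{il}(v_{ij}-v_{lj})\quad(j\ne i),
\end{gathered}
\end{equation}
with arbitrary initial values. If the digraph is fixed, one may use instead
\begin{equation}\label{est2}
\begin{gathered}
\cS_i[g]=g_i/w_i^i+v_i,\qquad \dot w_i=-\sum_ja_{ij}(w_i-w_j),\\
\dot v_i=-\sum_ja_{ij}(\cS_i[g]-\cS_j[g]).
\end{gathered}
\end{equation}
Here $v_i(0)=0$, $w_i(0)$ is the $i$th unit vector of $\R^N$, and $w_i^i$ is the $i$th entry of $w_i$.

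\textit{Probe.} All agents generate the same continuous path $p(t)$, with $p(0)=0$. Time is divided into stages $[T_{k-1},T_k)$, $k\ge1$, with $T_0=0$. Let
\[
\Theta_k=\{j2^{-nk}:\ j=0,1,\ldots,k2^{nk}-1\}.
\]
Stage $k$ begins with a pause of length $k^2$, in which $p$ rests. It continues with two passes through $\Theta_k$ in increasing order. In each pass, every $\theta\in\Theta_k$ receives a slot of length $1+2k^2$. During the first time unit of the slot, $p$ moves to $\Gamma(\theta)$ at constant velocity, and it then rests there. The last $k^2$ time units of the slot are called its \emph{window}.

Let $\chi_0$, $\chi_1$ and $\chi_2$ be the indicator functions of the pauses, the first-pass windows and the second-pass windows. Below, $k$ and $\theta$ denote the current stage and slot parameter, with $\theta=0$ in pauses.

\textit{Search layer.} With $\psi(u)=\min\{1,[2-u]_+\}$, agent $i$ runs
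\begin{equation}\label{search}
\left\{\begin{aligned}
\dot\phi_i&=\nabla f_i(p)\T\dot p,\\
\bar\phi_i&=\max\{-k,\min\{\phi_i,k^2\}\},\\
Y_i&=\cS_i[\bar\phi]+k4^{-k}\theta,\\
\dot m_i&=\chi_0-\chi_1[m_i-Y_i]_+,\\
\dot q_i&=\chi_2\,\psi\big(4^k(Y_i-m_i)\big)(p-q_i).
\end{aligned}\right.
\end{equation}
In the first pass, $m_i\in\R$ records the lowest score $Y_i$. In the second pass, $q_i\in\R^n$ moves toward the points that nearly attain this score.

\textit{Descent layer.} Let $P_i$ be the Euclidean projection onto the closed ball with center $q_i$ and radius $r=k2^{-k}$. With a second copy of the estimator, agent $i$ runs
\begin{equation}\label{descent}
\left\{\begin{aligned}
\hat x_i&=x_i-\sum_ja_{ij}(x_i-x_j),\\
y_i&=\cS_i\big[(\nabla f_j(x_j))_{j=1}^N\big],\\
\dot x_i&=P_i(\hat x_i-y_i/\sigma_i)-x_i,\\
\dot\rho_i&=-\rho_i+\|y_i\|^2,\\
\dot\sigma_i&=e^{-\sigma_i}\min\{1,\rho_ie^{t/\sigma_i^2}\},
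\end{aligned}\right.
\end{equation}
where $\rho_i(0)\ge0$ and $\sigma_i(0)\ge1$. The last equation implies
\begin{equation}\label{sigma}
1\le\sigma_i(t)\le\ln\big(t+e^{\sigma_i(0)}\big).
\end{equation}
The complete vector field is piecewise continuous in time and locally Lipschitz in the state. Each agent has $O(nN)$ scalar states with (\ref{est1}), and $O(n+N)$ with (\ref{est2}), the same order as in \cite{ZHLJ}.

\begin{remark}
Three choices make the weak assumptions sufficient. The asymmetric clipping bounds the estimation error without making a poor point look optimal. The penalty $k4^{-k}\theta$ makes all agents select the first minimizer along $\Gamma$. The law for $\sigma_i$ keeps reducing the step until $y_i$ decays exponentially.
\end{remark}

\begin{remark}
Several ingredients are known. The estimator (\ref{est1}) is a leader-following protocol as in \cite{YH}, and (\ref{est2}) combines dynamic average consensus \cite{Kia} with the eigenvector estimator of \cite{Zhu,ZHLJ}. Space-filling curves are a classical tool in global optimization \cite{Str}, and the penalty is a Tikhonov regularization in the curve parameter. Clock-gated differential equations serve as registers in \cite{Bra}. The descent layer is a projected form of gradient tracking \cite{SS}, with a nondecreasing inverse step in the spirit of \cite{WWB}.
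\end{remark}

\subsection{Convergence Analysis}

Assumption~\ref{a:graph} is in force throughout. The analysis uses the estimators only through the following bound, in which $\lambda$ is decreased if necessary.

\begin{lemma}\label{l:est}
For piecewise continuous $g$, either estimator satisfies
\begin{multline}\label{filter}
\Big\|\cS_i[g](t)-\sum_jg_j(t)\Big\|\le Ce^{-\lambda t}(1+\|g(t)\|)\\
+C\int_0^te^{-\lambda(t-\tau)}\|g(t)-g(\tau)\|\,d\tau,
\end{multline}
where $C$ and $\lambda$ do not depend on $g$.
\end{lemma}

\begin{proof}
For (\ref{est1}), fix $j$ and $t$. As a function of $\tau$, the vector $(v_{ij}(\tau)-g_j(t))_{i\ne j}$ solves a linear system with transition matrix $\Phi_j$ and inputs $a_{ij}(\tau)(g_j(\tau)-g_j(t))$. Apply Lemma~\ref{l:graph} and sum over $j$.

For (\ref{est2}), the vector $\xi$ is constant. The number $w_i^i(t)=(e^{-\cL t})_{ii}$ is positive and converges exponentially to $\xi_i$. Put $W=\operatorname{diag}(w_i^i)$ and $\hat g=W^{-1}g$. Solving $\dot v=-\cL(v+\hat g)$ gives
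\[
\cS[g](t)=e^{-\cL t}\hat g(t)+\int_0^t\!\cL e^{-\cL(t-\tau)}(\hat g(t)-\hat g(\tau))\,d\tau .
\]
Both $\|e^{-\cL t}W^{-1}(t)-\mathbf1\mathbf1\T\|$ and $\|\cL e^{-\cL t}\|$ are at most $Ce^{-\lambda t}$. Moreover,
\[
\|\hat g(t)-\hat g(\tau)\|\le C\|g(t)-g(\tau)\|+Ce^{-\lambda\tau}\|g(t)\| .
\]
Thus (\ref{filter}) holds with $\lambda$ halved.
\end{proof}

Under Assumption~\ref{a:cost}, define
\[
\theta^\star=\min\{\theta\ge0:f(\Gamma(\theta))=f^\star\},\qquad s^\star=\Gamma(\theta^\star).
\]
Adding constants to the costs changes neither the algorithm nor $f-f^\star$. We may therefore assume $f_i(0)=\phi_i(0)$, so that $\phi_i=f_i(p)$. The search layer does not depend on the descent layer, and its solution exists for all time by linear growth.

\begin{lemma}\label{l:search}
Under Assumption~\ref{a:cost}, there are finite sets $A_k\subset\R^n$ with $\Delta_k:=\max_{s\in A_k}\|s-s^\star\|\to0$ such that, for large $k$:
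\begin{itemize}
\item[i)] $A_k\subset\Gamma([0,\theta^\star+1])$, and $f-f^\star\le Ck4^{-k}$ on $A_k$;
\item[ii)] in stage $k$, $\dot q_i=0$ unless $p\in A_k$;
\item[iii)] stage $k$ contains a window $[t_k-k^2,t_k)$ in which $p\in A_k$ and $\dot q_i=p-q_i$ for every $i$.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Step 1: Exact scores.} For $\theta\in\Theta_k$, let
\[
J_k(\theta)=\sum_j\max\{-k,\min\{f_j(\Gamma(\theta)),k^2\}\}+k4^{-k}\theta .
\]
Let $\theta_k$ minimize $J_k$, put $J_k^\star=J_k(\theta_k)$, and define
\[
A_k=\{\Gamma(\theta):\theta\in\Theta_k,\ J_k(\theta)\le J_k^\star+3\cdot4^{-k}\}.
\]
If no cost exceeds $k^2$, clipping cannot lower the sum. Otherwise the clipped sum is at least $k^2-Nk$. Hence
\begin{equation}\label{Jlow}
J_k(\theta)\ge\min\{f(\Gamma(\theta)),k^2-Nk\}+k4^{-k}\theta .
\end{equation}
For large $k$, let $\theta'$ be the largest element of $\Theta_k$ not exceeding $\theta^\star$. By (\ref{holder}), $\|\Gamma(\theta')-s^\star\|\le c_n2^{-k}$, and no clipping occurs at this point. Since $\nabla f(s^\star)=0$,
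\begin{equation}\label{Jup}
J_k^\star\le J_k(\theta')\le f^\star+C4^{-k}+k4^{-k}\theta^\star .
\end{equation}
This bound is uniform in $k$, whereas $k^2-Nk\to\infty$. So for large $k$, every $\theta$ in the definition of $A_k$ satisfies
\[
f(\Gamma(\theta))-f^\star+k4^{-k}(\theta-\theta^\star)\le C4^{-k}.
\]
It follows that $\theta\le\theta^\star+C/k$ and that i) holds. As $k\to\infty$, any limit point of such parameters lies in $[0,\theta^\star]$ and minimizes $f\circ\Gamma$. It therefore equals $\theta^\star$, which proves $\Delta_k\to0$.

\textit{Step 2: Estimated scores.} At any time in a window of stage $k$, the signal $\bar\phi$ has been constant for at least $k^2$ time units. Its entries have never exceeded $k^2$ in modulus. Lemma~\ref{l:est} gives, in every window,
\begin{equation}\label{Yerr}
|Y_i-J_k(\theta)|\le\delta_k:=Ck^2e^{-\lambda k^2}.
\end{equation}
In particular, $Y_i\ge-Nk-C$ in windows, so $m_i\ge-Nk-C$ up to time $T_k$. After the pause of stage $k$ we thus have $k^2-Nk-C\le m_i\le Ck^3$. By (\ref{Jup}), $m_i\ge J_k^\star$ at that time if $k$ is large.

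During the first pass, $m_i$ is nonincreasing and stays at or above $J_k^\star-\delta_k$. In the window of $\theta_k$ it satisfies $\dot m_i\le-(m_i-J_k^\star-\delta_k)$, where $J_k^\star\ge-Nk$. Hence $|m_i-J_k^\star|\le\delta_k+Ck^3e^{-k^2}$ throughout the second pass. For large $k$, this and (\ref{Yerr}) give
\[
|(Y_i-m_i)-(J_k(\theta)-J_k^\star)|\le4^{-k}
\]
in all second-pass windows. Since $\psi(u)=0$ for $u\ge2$, ii) follows. Since $\psi(u)=1$ for $u\le1$, iii) holds for the second-pass window of $\theta_k$.
\end{proof}

For the descent layer, define $b_i=\dot x_i+x_i-\hat x_i$ and $\bar x=\sum_i\xi_ix_i$. Then $\dot x=-\cL x+b$ and $\dot{\bar x}=\sum_i\xi_ib_i$. All errors caused by the network will be bounded by the scalar $E$ defined by
\begin{equation}\label{E}
\dot E=-\tfrac\lambda2E+\|b\|^2,\qquad E(0)=1 .
\end{equation}

\begin{lemma}\label{l:err}
Suppose that the gradients are Lipschitz on a convex set containing all $x_i(t)$, $t\ge0$. Then
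\[
\|x_i-\bar x\|+\|y_i-\nabla f(\bar x)\|\le C\sqrt E .
\]
\end{lemma}

\begin{proof}
Write $K_\lambda[u](t)=e^{-\lambda t}+\int_0^te^{-\lambda(t-\tau)}\|u(\tau)\|\,d\tau$. Variation of constants and Lemma~\ref{l:graph} give $\|x_i-\bar x\|\le CK_\lambda[b]$. Hence $\|\dot x\|\le\|b\|+CK_\lambda[b]$.

For $g_j=\nabla f_j(x_j)$ we have $\|g(t)-g(\tau)\|\le C\int_\tau^t\|\dot x\|$. By Fubini's theorem, the right side of (\ref{filter}) is at most $CK_\lambda[\dot x]$. This is at most $CK_{\lambda/2}[b]$, because $(1+t)e^{-\lambda t}\le Ce^{-\lambda t/2}$. Also, $\|\sum_jg_j-\nabla f(\bar x)\|\le CK_\lambda[b]$. Finally, $K_{\lambda/2}[b]^2\le CE$ by the Cauchy--Schwarz inequality.
\end{proof}

The gains $\sigma_i$ are not coordinated, and some of them may remain too small for a Lyapunov argument. The next lemma shows that such agents contribute only an exponentially decaying perturbation.

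\begin{lemma}\label{l:gain}
Let $U\ge0$ be locally absolutely continuous. Suppose that, for large $t$,
\begin{equation}\label{diss}
\dot U\le-cE-c\sum_i\frac{\|y_i\|^2}{\sigma_i}+C\sum_i\frac{\|y_i\|^2}{\sigma_i^2}.
\end{equation}
Then $U$ is bounded, and $E$ and all $\|y_i\|^2/\sigma_i$ are integrable on $[0,\infty)$. Suppose in addition that, for all $i$ and large $t$,
\begin{equation}\label{equiv}
c\|y_i\|^2\le U\le C(\|y_i\|^2+E).
\end{equation}
Then all $\sigma_i$ are bounded and $U$ decays exponentially.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of agents for which $\bar\sigma_i=\sup_t\sigma_i(t)$ is finite, and let $h=\sum_{i\in\mathcal I}\|y_i\|^2$. For $i\in\mathcal I$, the function $\min\{1,\rho_ie^{t/\bar\sigma_i^2}\}$ is integrable. Since $\rho_i(\tau)\ge\rho_i(t)/e$ on $[t,t+1]$, it follows that $\rho_i(t)e^{t/\bar\sigma_i^2}\to0$. Also, $\int_{t-1}^t\|y_i\|^2\le e\rho_i(t)$. Hence, for some $\kappa\in(0,\frac12]$,
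\begin{equation}\label{hint}
\int_0^\infty e^{\kappa t}h(t)\,dt<\infty .
\end{equation}
For $i\notin\mathcal I$ we have $\sigma_i\to\infty$, so the positive term of agent $i$ in (\ref{diss}) is eventually absorbed by its negative term. Thus, for $t$ beyond some $t_0$,
\[
\dot U\le-c\Big(E+\sum_i\|y_i\|^2/\sigma_i\Big)+Ch .
\]
Integration proves the first assertion.

Under (\ref{equiv}), after increasing $t_0$, there is $c_0\in(0,\kappa]$ such that $\dot U\le-c_0U/\sigma_i+Ch$ for every $i$. Fix $i$ and $t\ge t_0$, and put $\beta=c_0/\sigma_i(t)\le\kappa$. Since $\sigma_i$ is nondecreasing, $\dot U\le-\beta U+Ch$ on $[t_0,t]$. By (\ref{hint}), $U(\tau)\le Ce^{-\beta\tau}$ on this interval, with $C$ independent of $t$. The equation for $\rho_i$, together with (\ref{equiv}) and $\beta\le\frac12$, then gives
\begin{equation}\label{Urho}
U(t)+\rho_i(t)\le Ce^{-c_0t/\sigma_i(t)}.
\end{equation}
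If $\sigma_i\to\infty$, then eventually $\dot\sigma_i\le\rho_ie^{t/\sigma_i^2}\le Ce^{-c_0t/(2\sigma_i)}$. This is integrable by (\ref{sigma}), which is a contradiction. So $\sigma_i$ is bounded, and (\ref{Urho}) gives exponential decay.
\end{proof}

Let $\ell(t)=\sum_i\int_0^t(\|\dot x_i\|+\|\dot p\|)$ be the total length of the curves along which gradients are evaluated. The main result is as follows.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:graph} and \ref{a:cost} hold, and let $\rho_i(0)\ge0$ and $\sigma_i(0)\ge1$. For arbitrary $x_i(0)$, $q_i(0)$, $m_i(0)$ and $\phi_i(0)$, the algorithm (\ref{search})--(\ref{descent}) has a unique solution on $[0,\infty)$, with the following properties.
\begin{itemize}
\item[i)] Every $x_i(t)$ converges to the global minimizer $s^\star$.
\item[ii)] If $s^\star$ is nondegenerate, then all $\sigma_i$ are bounded and $\|x_i(t)-s^\star\|\le Ce^{-ct}$.
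\item[iii)] Let $n\ge2$ and $0<\varepsilon<\frac12$. There is a time $t$ at which $\max_if(x_i(t))-f^\star\le\varepsilon$ and
\begin{align*}
t&\le C\varepsilon^{-n/2}\ln^{n+3}(1/\varepsilon),\\
\ell(t)&\le C\varepsilon^{-(n-1)/2}\ln^{n+3}(1/\varepsilon).
\end{align*}
\end{itemize}
For a given network and initial state, the constant in iii) is independent of $\varepsilon$. It is also uniform over any family of problems that have a minimizer in a fixed ball and whose gradients are uniformly bounded and uniformly Lipschitz on each bounded set.
\end{theorem}

\begin{proof}
The three assertions are proved in turn.

\medskip\noindent\textbf{Part 1.} Convergence to $s^\star$.

The definition of $P_i$ gives
\begin{equation}\label{tube}
\|\dot x_i+x_i-q_i\|\le r .
\end{equation}
So $x_i$ is bounded on bounded intervals. The same then holds for the estimator states, $\rho_i$ and $\sigma_i$. Hence the unique local solution extends to $[0,\infty)$.

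By (\ref{holder}), $\|p\|\le Ck$ up to time $T_k$. The equation for $q_i$ and (\ref{tube}) give the same bound for $q_i$ and $x_i$. Lemma~\ref{l:search}~iii) therefore yields $\|q_i(t_k)-p(t_k)\|\le Cke^{-k^2}$. From $t_k$ to $T_{k+1}$, the state $q_i$ moves only toward points of $A_k\cup A_{k+1}$. Thus, throughout stage $k+1$,
\begin{equation}\label{qerr}
\|q_i-s^\star\|\le\max\{\Delta_k,\Delta_{k+1}\}+Cke^{-k^2}.
\end{equation}
Hence $q_i\to s^\star$. Since $r\to0$, (\ref{tube}) gives $x_i\to s^\star$.

\medskip\noindent\textbf{Part 2.} Exponential convergence.

\textit{Step 1: The projection.} Nondegeneracy and Lemma~\ref{l:search} give $\Delta_k\le C\sqrt k\,2^{-k}$. By (\ref{qerr}), $\|q_i-s^\star\|\le r$ for large $t$. Only such times are considered below.

Put $z_i=\hat x_i-s^\star$ and $V_i=\|x_i-s^\star\|^2$. The projection of $\hat x_i-y_i/\sigma_i$ equals $\hat x_i+b_i$, and $s^\star$ belongs to the ball. Therefore $(b_i+y_i/\sigma_i)\T(z_i+b_i)\le0$, and
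\begin{align*}
\|z_i+b_i\|^2&=\|z_i\|^2-\|b_i\|^2+2b_i\T(z_i+b_i)\\
&\le\|z_i\|^2-\tfrac12\|b_i\|^2-\frac{2y_i\T z_i}{\sigma_i}+\frac{2\|y_i\|^2}{\sigma_i^2}.
\end{align*}
Since $z_i+b_i=x_i-s^\star+\dot x_i$, we have $\dot V_i\le\|z_i+b_i\|^2-V_i$. Since $\hat x_i$ is a convex combination of the states, $\|z_i\|^2\le V_i-(\cL V)_i$.

Consider the function $U=\sum_i\xi_iV_i+\frac\gamma2E$. The terms in $\cL V$ cancel in $\dot U$ because $\dot\xi\T=\xi\T\cL$. Using $\xi_i\ge\gamma$ and (\ref{E}), we obtain
\begin{equation}\label{Udot}
\dot U\le-\frac{\gamma\lambda}4E+2\sum_i\xi_i\Big(\frac{\|y_i\|^2}{\sigma_i^2}-\frac{y_i\T z_i}{\sigma_i}\Big).
\end{equation}

\textit{Step 2: The gradient term.} By Part~1, Lemma~\ref{l:err} applies, and (\ref{rsi}) holds at $\hat x_i$ for large $t$. The lemma gives $\|\hat x_i-x_j\|+\|y_i-\nabla f(\hat x_i)\|\le C\sqrt E$ for all $i,j$. Hence
\begin{gather}
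\|z_i\|\le C(\|y_i\|+\sqrt E),\quad \|y_i\|\le C(\|z_i\|+\sqrt E),\label{zy}\\
y_i\T z_i\ge\mu\|z_i\|^2-C\|z_i\|\sqrt E\ge c\|y_i\|^2-CE.\label{yz}
\end{gather}
These bounds imply
\begin{equation}\label{yz2}
y_i\T z_i\ge c\|y_i\|^2-C\|y_i\|\sqrt E .
\end{equation}
Indeed, if $\|y_i\|\ge\sqrt E$, this follows from (\ref{yz}). Otherwise $\|z_i\|\le C\sqrt E$, so both $|y_i\T z_i|$ and $\|y_i\|^2$ are at most $C\|y_i\|\sqrt E$.

Substitute (\ref{yz2}) into (\ref{Udot}), and apply Young's inequality to each product $(\|y_i\|/\sigma_i)\sqrt E$. This gives (\ref{diss}). Condition (\ref{equiv}) follows from (\ref{zy}) and $\|\hat x_i-x_j\|\le C\sqrt E$. Since $\gamma V_i\le U$, Lemma~\ref{l:gain} proves ii).

\medskip\noindent\textbf{Part 3.} Time and length.

In the window of Lemma~\ref{l:search}~iii), $p$ is constant and $q_i-p$ decays at unit exponential rate. Put $d=x_i(t_k)-p$. Integrating (\ref{tube}) over the window gives, for large $k$,
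\[
\|d\|\le k2^{-k}+Ck(1+k^2)e^{-k^2}\le2k2^{-k}.
\]
Local Lipschitz continuity of $\nabla f$ gives $f(p+d)+f(p-d)\le2f(p)+C\|d\|^2$. Since $f(p-d)\ge f^\star$ and $p\in A_k$,
\begin{equation}\label{acc}
f(x_i(t_k))-f^\star\le Ck^24^{-k}.
\end{equation}

The schedule gives $T_k\le Ck^32^{nk}$ and $\int_0^{T_k}r\le Ck^42^{(n-1)k}$. By (\ref{holder}), the probe travels at most $Ck2^{(n-1)k}$ up to time $T_k$. From (\ref{search}) and (\ref{tube}),
\begin{align*}
\tfrac{d}{dt}\|q_i-p\|&\le-\|\dot q_i\|+\|\dot p\|,\\
\tfrac{d}{dt}\|x_i-q_i\|&\le-\|x_i-q_i\|+r+\|\dot q_i\|\\
&\le-\|\dot x_i\|+2r+\|\dot q_i\| .
\end{align*}
Adding and integrating yields $\ell(T_k)\le Ck^42^{(n-1)k}$.

All these estimates hold for $k$ at least some $k_0$. Choose the least $k\ge k_0$ for which the right side of (\ref{acc}) is at most $\varepsilon$. Then $k\le C\ln(1/\varepsilon)$ and $2^k\le Ck\varepsilon^{-1/2}$, so $t=t_k$ satisfies iii).

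Part~3 does not use the speed at which $\Delta_k$ tends to zero. The costs enter $k_0$ and $C$ only through an upper bound on $\theta^\star$, and through bounds on the gradients and their Lipschitz constants on a ball determined by that upper bound. Every ball is covered by $\Gamma$ on a bounded parameter interval, so the stated uniformity follows.
\end{proof}

Without the search layer, the algorithm uses gradients only at the agents' own states. The next result gives a valid version of the statement in \cite{ZHLJ} for that setting. It covers every strictly convex sum that has a minimizer.

\begin{proposition}\label{p:local}
Let Assumption~\ref{a:graph} hold, let the gradients be globally Lipschitz, and let $f$ be bounded below. Run (\ref{descent}) with $P_i$ replaced by the identity. Then $x_i-x_j\to0$ and $\nabla f(x_i)\to0$. If $f$ is radially unbounded and has only one stationary point, all $x_i$ converge to the minimizer.
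\end{proposition}

\begin{proof}
The equations for $x$ and the estimator have linear growth, so the solution is global. Now $b_i=-y_i/\sigma_i$. Put $G=\nabla f(\bar x)$ and $U=f(\bar x)-\inf f+E$. Lemma~\ref{l:err} gives $G\T y_i\ge\|y_i\|^2-C\|y_i\|\sqrt E$, and Young's inequality gives (\ref{diss}).

By Lemmas~\ref{l:err} and \ref{l:gain}, $f(\bar x)$ is bounded, and $\|b\|^2$ and $\|G\|^2/\sigma_i$ are integrable. Thus $E\to0$ by (\ref{E}). Moreover, $|\frac d{dt}\|G\|^2|\le C\sum_i\|G\|\|y_i\|/\sigma_i$ is integrable, so $\|G\|$ converges. Its limit is zero, because $\int_0^\infty dt/\sigma_i=\infty$ by (\ref{sigma}). Lemma~\ref{l:err} gives the first assertion. In the second case, $\bar x$ is bounded and all its limit points are stationary.
\end{proof}

\subsection{Necessity of the Probe and Optimality of the Length}

Consider any deterministic algorithm that evaluates costs or gradients along $M<\infty$ continuous curves, which include $x_1,\ldots,x_N$. Let $\ell(t)$ be their total length. The algorithm is assumed to be defined for all costs with globally Lipschitz gradients, and to be causal in the following sense. If a change of the costs preserves their values and gradients at all points visited up to time $t$, then the run is unchanged up to time $t$. Differential equations with unique solutions have this property. Communication is unrestricted.

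The proof below adapts the classical hidden-well argument \cite{NY,SB} to curves.

\begin{theorem}\label{t:low}
Fix such an algorithm and its initial state.
\begin{itemize}
\item[i)] Suppose that it solves every problem with globally Lipschitz gradients and a unique minimizer. Then on each such problem it visits a dense subset of $\R^n$. In particular, it must use a curve other than $x_1,\ldots,x_N$.
\item[ii)] Let $n\ge2$. For every small $\varepsilon>0$, there is a problem with $1$-Lipschitz gradients supported in $[0,1]^n$ and a unique minimizer such that $\min_if(x_i(t))-f^\star>\varepsilon$ whenever $\ell(t)<c\varepsilon^{-(n-1)/2}$. Here $c$ depends only on $n$.
\end{itemize}
\end{theorem}

\begin{proof}
i) Suppose that a run misses an open ball. We may take its center $s_0$ to differ from the minimizer. Let $\omega$ be smooth and supported in the ball, with $0\le\omega\le1$ and $\omega(s_0)=1$. Add $\omega\cdot(f^\star-1+\|s-s_0\|^2-f)$ to $f_1$. The gradients remain globally Lipschitz, and the new sum
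\[
(1-\omega)f+\omega\cdot(f^\star-1+\|s-s_0\|^2)
\]
has the unique minimizer $s_0$. The run is unchanged, which is a contradiction. The convergent curves $x_i$ are bounded, so they alone cannot be dense.

ii) Fix a smooth $\omega\ge0$ supported in $(-\frac12,\frac12)^n$, with $1$-Lipschitz gradient and a unique maximum point at $0$. Put $K=\lfloor\sqrt{\omega(0)/(2\varepsilon)}\rfloor$, and divide $[0,1]^n$ into $K^n$ cubes of side $1/K$. Run the algorithm on zero costs until $\ell$ first reaches $\ell_0=2^{-n-1}K^{n-1}$, or forever if this does not happen.

The curves split into at most $K\ell_0+M$ arcs of length at most $1/K$. Each arc meets the interiors of at most $2^n$ cubes. For small $\varepsilon$ we have $2^n(K\ell_0+M)<K^n$, so the interior of some cube is missed. Let $s_0$ be its center, and take $f_1(s)=-K^{-2}\omega(K(s-s_0))$ with the other costs zero. The run is unchanged while $\ell<\ell_0$. During that time $f(x_i)=0$, whereas $f^\star=-\omega(0)/K^2\le-2\varepsilon$.
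\end{proof}

\begin{remark}
The problems in Theorem~\ref{t:low}~ii) form a family on which Theorem~\ref{t:main}~iii) is uniform. The exponent $(n-1)/2$ is therefore optimal, and exponential dependence on the dimension is unavoidable. No optimality is claimed for the bound on time. The method assumes exact gradients and communication, whereas \cite{SKPM} allows gradient noise.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

\subsection{Example 1}

This example shows that the algorithm of \cite{ZHLJ} can fail even if the sum has only one stationary point. With $e_i=(\cL x)_i$ and $w_i$ as in (\ref{est2}), that algorithm is
\begin{gather*}
\dot x_i=-\nabla f_i(x_i)/w_i^i-(\sigma_i+\|e_i\|^2)e_i-(\cL v)_i,\\
\dot v_i=(\sigma_i+\|e_i\|^2)e_i,\qquad\dot\sigma_i=\|e_i\|^2 .
\end{gather*}
Take $N=2$, $n=1$, $a_{12}=1$, $a_{21}=2$, $f_1=-250s^2$ and $f_2=500s^2$. Then $f=250s^2$, and all assumptions of \cite{ZHLJ} hold. Start from $x=(2,1)$, $v=(1,0)$ and $\sigma=(1,4)$.

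We have $w_1^1\in[\frac23,1]$, $w_2^2\in[\frac13,1]$ and $\sigma_2=4\sigma_1$. With $d=x_1-x_2$, $\nu=v_1-v_2$ and $\alpha=\sigma_1+d^2$, the equations become
\begin{align*}
\dot x_1&=500x_1/w_1^1-\alpha d-\nu,\\
\dot x_2&=-1000x_2/w_2^2+8\alpha d+2\nu,\qquad\dot\nu=9\alpha d .
\end{align*}
Put $S=8x_1+x_2$. The solution starts in the region
\[
x_2>0,\qquad d>0,\qquad\nu>0,\qquad\nu+d<5S .
\]
On the closure of this region, $\nu\le45x_1$, and therefore
\begin{gather*}
\dot S\ge1000x_1-6\nu\ge730x_1\ge80S,\\
\dot\nu+\dot d\le3750x_1-3\nu,\\
\tfrac d{dt}(5S-\nu-d)\ge1250x_1-27\nu\ge35x_1 .
\end{gather*}
Up to a first exit time, $x_1\ge S/9>0$ and $\nu$ is nondecreasing. At $x_2=0$ we have $\dot x_2>0$. At $d=0$ we have $\dot d\ge500x_1-3\nu>0$. So no exit occurs, and $S(t)\ge17e^{80t}$ as long as the solution exists.

The proof in \cite{ZHLJ} uses a bound $\|\cL\tilde x\|^2\ge c\|\tilde x\|^2$ for the optimality error $\tilde x$, which fails for nonzero consensus vectors. On the same problem, Theorem~\ref{t:main} gives exponential convergence, and Proposition~\ref{p:local} gives convergence without a probe.

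\subsection{Example 2}

Let $N=n=2$ and $|a|\le\frac12$, and take
\[
f_1=(s_1^2-1)^2+as_1+s_2^2+e^{\|s\|^2},\qquad f_2=-e^{\|s\|^2}.
\]
Let the two directed edges be active in alternate unit intervals. The digraph is never strongly connected, and neither gradient is globally Lipschitz. For $a=0$ there are two global minimizers. For $a\ne0$ there is a nonglobal local minimizer. Every global minimizer has $|s_1|\ge1$, and hence a positive definite Hessian. Theorem~\ref{t:main} therefore gives exponential convergence to a global minimizer for every $a$.

This family also shows that the time in Theorem~\ref{t:main}~iii) cannot be prescribed in advance, and that the constants in ii) cannot be uniform. Fix $t$, and suppose that $f(x_1(t))-f^\star<\frac12$ for all $a$. Since $f^\star\le-|a|$, the first coordinate of $x_1(t)$ is then positive at $a=-\frac12$, negative at $a=\frac12$, and never zero. This is impossible for any algorithm whose state depends continuously on $a$.

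\section{Conclusion}\label{sec:con}

A fully distributed differential equation has been shown to drive all agents to a common global minimizer whenever one exists and the gradients are locally Lipschitz. The result holds over time-varying unbalanced digraphs. The convergence is exponential when the selected minimizer is nondegenerate, and the distance traveled to reach a given accuracy is optimal up to logarithms. Noisy measurements, unsynchronized clocks and exponential convergence to nonisolated minimizers are not treated here.

\end{document}
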